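\documentclass[10pt,a4paper]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\begin{document}
\title{Orthogonality without Communication in Parallel Methods\\ for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when processes that exchange no data can compute orthonormal approximate eigenfunctions of a compact positive operator. Process $i$ knows a common random seed and its own approximation of the operator, for instance a finite element discretization on its own mesh. The approximations have relative error $\delta$ and do not depend on the seed. The process may mix the $n$ eigenfunctions whose eigenvalues agree with the $i$-th one to a relative tolerance $\eps$. With no assumption on eigenvalue gaps, we construct a scheme whose $i$-th output has expected distance $O(\log^{5/2}(2n)\,\delta/\eps)$ from the $i$-th member of one exactly orthonormal random basis. For conforming finite elements on unrelated meshes, this gives expected energy errors and inner products of the order of the discretization error, up to the logarithm. Orthonormality of a whole cluster in the operator norm has a different threshold, which we determine up to the same logarithm. The scheme achieves it when $\delta\ll\eps/(\sqrt n\log^{5/2}(2n))$. For general operators and large $n$, every scheme fails with constant probability on some input when $\delta\ge C\eps/\sqrt n$. The analysis is in exact arithmetic, and each process needs all its discrete eigenpairs within the tolerance.
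\end{abstract}

\section{Introduction}
Electronic structure calculations and vibration analysis often call for thousands of eigenpairs of an elliptic operator. On a parallel computer, the step that keeps the eigenfunctions orthogonal couples all processes. Building on the multilevel correction method \cite{LinXie}, Xu, Xie and Zhang \cite{XXZ} removed this step. After a common coarse solve, they refine each eigenpair on its own process with no further communication. They obtain orthogonality by comparing the outputs with eigenfunctions of one common discrete problem, and their constants contain the reciprocal of the eigenvalue gap.

Their last two examples, the harmonic oscillator and the hydrogen atom, combine multiple eigenvalues with adaptive refinement and lie outside this analysis. Processes that adapt their meshes without communicating no longer share a discrete problem. Eigenvalues that are closer than the discretization error split differently on each mesh, so two processes may return nearly the same function even if both solve exactly. This raises the question of whether orthogonality without communication is possible at all.

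The theory for eigenvalue clusters \cite{DaiHeZhou,Gallistl,LiangXu} treats a whole cluster in one finite element space. Spectrum slicing \cite{GLS} and the MRRR algorithm \cite{DP} also start from one common matrix. A random perturbation opens gaps \cite{APSSS,Shattering}, and the processes could share it. But $n$ eigenvalues in an interval of length $\eps$ have typical gaps $O(\eps/n)$, so the Davis--Kahan theorem \cite{DK} then gives an error of order $n\delta/\eps$ at best. Independent random vectors in an eigenspace, as used in \cite{QRSI}, have inner products of order $n^{-1/2}$, but they do not approach an orthonormal basis as $\delta\to0$. We know of no earlier bound with polylogarithmic dependence on $n$ for every member of a complete basis computed from a common seed. Nor do we know of a lower bound growing with $n$ on the loss of orthogonality of arbitrary schemes.

The aim of this paper is to answer the question above. With $\delta$, $\eps$ and $n$ as in the abstract, and with approximations that do not depend on the seed, the results are as follows.
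\begin{enumerate}
\item Every output can be placed within expected distance $C\log^{5/2}(2n)\delta/\eps$ of the corresponding member of a common orthonormal basis (Theorem \ref{thm:main}). For finite elements, the gap disappears from the error and orthogonality estimates, even on unrelated meshes (Corollary \ref{cor:fem}). The reference basis consists of approximate eigenfunctions.
\item For the outputs of one cluster to form a nearly orthonormal basis in the operator norm, $\delta\ll\eps/(\sqrt n\log^{5/2}(2n))$ is sufficient (Theorem \ref{thm:main}). For general operators, $\delta=O(\eps/\sqrt n)$ is necessary, whatever the computing power of the processes (Theorem \ref{thm:lower}).
\item For general operators, the ratio $\delta/\eps$ cannot be improved, and deterministic schemes fail for every $\delta>0$ (Proposition \ref{prop:two}).
\end{enumerate}

The main construction splits the spectrum stably where there is no gap, using only nearby eigenpairs. It couples the eigenvectors near the splitting point to a random matrix of Cauchy type. An exact invariance of this ensemble, known from scattering theory \cite{Brouwer}, spreads any fixed perturbation evenly over the new eigenvectors. For Wigner matrices, estimates of this kind are known as eigenstate thermalization \cite{CES}. We also borrow shared random thresholds from the theory of replicable algorithms \cite{ILPS}, and L\"owdin's symmetric orthonormalization \cite{Lowdin}.

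Section 2 introduces the finite element method and the probabilistic tools. The parallel scheme and its error estimates are given in Section 3, and its work is discussed in Section 4. Section 5 proves the lower bounds, and the last section contains concluding remarks.

\section{Finite element method and preliminary results}
The letters $C$ and $c$ denote positive absolute constants whose values may change. Let $\Omega\subset\R^d$ be a bounded domain, $V=H_0^1(\Omega)$, and
\[
a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv,
\]
where $\mathcal A$ is symmetric, bounded and uniformly positive definite. The induced norms are $\|\cdot\|_a$ and $\|\cdot\|_b$. The model problem is $a(u,v)=\lambda b(u,v)$ for all $v\in V$.

Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$. For a finite dimensional space $V_h\subset V$ with Ritz projection $\mathcal P_h$, put
\[
T_h=\mathcal P_hT,\qquad \eta(V_h)=\sup_{\|f\|_b=1}\|(T-T_h)f\|_a .
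\]
On $L^2(\Omega)$, the operators $T$ and $T_h$ are compact, self-adjoint and nonnegative. Their positive eigenvalues are the reciprocals of the exact and the discrete eigenvalues. Since $b((T-T_h)f,f)=\|(T-T_h)f\|_a^2$, we have
\begin{equation}\label{eq:eta}
\|T-T_h\|_{L^2\to L^2}=\eta(V_h)^2 .
\end{equation}

More generally, let $\HH$ be a real separable Hilbert space and $\mathcal C$ the set of compact, self-adjoint, nonnegative operators on $\HH$. For $T\in\mathcal C$, let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues, $u_i$ corresponding orthonormal eigenvectors, and $\lambda_i=1/\mu_i$. We fix a tolerance $0<\eps\le1/2$ and define the window of the index $i$ by
\[
\Lambda_i(T)=\{l:\ |\log(\lambda_l/\lambda_i)|\le\eps\},\qquad n_i=|\Lambda_i(T)| .
\]

We write $\|M\|$ and $\|M\|_F$ for the operator and Hilbert--Schmidt norms, and $\pol(M)=M(M^*M)^{-1/2}$. If $s_1\ge s_2\ge\cdots$ are the singular values of $M$, extended by zeros, let
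\[
\|M\|_{(q)}=\Big(\frac1q\sum_{l\le q}s_l^2\Big)^{1/2}\quad(q\ge1),\qquad \|M\|_{(0)}=\|M\| .
\]
This is a norm \cite{Bhatia}. It is nonincreasing in $q$ and bounded by $\|M\|$ and by $\|M\|_F/\sqrt q$.

Let $f$ be smooth with $f'$ compactly supported, and let $A_s=A+s(A'-A)$ be a segment of bounded self-adjoint operators. Fourier inversion and Duhamel's formula show that $f(A_s)$ is smooth in $s$ and
\begin{equation}\label{eq:oplip}
\Big\|\frac d{ds}f(A_s)\Big\|\le C_f\|A'-A\| .
\end{equation}
If $f(A_s)$ has rank at most $r$ for all $s$, its derivative has rank at most $2r$, and the path is also smooth in $\|\cdot\|_F$.

Fix an orthonormal basis $(e_\alpha)$ of $\HH$. A \emph{Gaussian array} $G$ with $q$ columns has independent standard Gaussian rows $g_\alpha^*$, where $g_\alpha\in\R^q$. For a Hilbert--Schmidt operator $M$, the series $MG=\sum_\alpha Me_\alpha g_\alpha^*$ converges almost surely. If $M_s$ is smooth in $\|\cdot\|_F$, it converges in the Sobolev space $H^2$ with respect to $s$, so $M_sG$ is almost surely $C^1$.

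\begin{lemma}[\cite{Gordon,HMT,Szarek}]\label{lem:gauss}
Let $G$ be a Gaussian array with $q$ columns, let $\Phi$ have finite rank, and let $t>0$.
\begin{enumerate}
\item[(i)] $(\E\|\Phi G\|^m)^{1/m}\le C_m(\|\Phi\|_F+\sqrt q\|\Phi\|)$ for $m\ge1$.
\item[(ii)] If $\|\Phi\|\le1$, then $\PP\{s_{\min}(\Phi G)\le\|\Phi\|_F-\sqrt q-1-t\}\le e^{-t^2/2}$.
\item[(iii)] A standard Gaussian $r\times r'$ matrix with $r\ge2r'$ satisfies $\PP\{s_{\min}\le t\sqrt r\}\le(Ct)^{r/2}$.
\item[(iv)] The $l$-th smallest singular value $\sigma_l$ of a standard Gaussian $r\times r$ matrix satisfies $\PP\{\sigma_l\le tl/\sqrt r\}\le(Ct)^{l^2}$.
\end{enumerate}
\end{lemma}
Parts (i) and (ii) are the Chevet--Gordon inequalities combined with Gaussian concentration. For (iv), see also \cite[Theorem 1.17]{Overlaps}.

The circular orthogonal ensemble COE($q$) is the law on symmetric unitary $q\times q$ matrices that is invariant under $S\mapsto USU^{\mathsf T}$ for all unitary $U$. A real symmetric random matrix $W$ is a \emph{Cauchy matrix} if $S=(I+\ii W)(I-\ii W)^{-1}$ has this law.

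\begin{lemma}[\cite{Dyson,Mehta}]\label{lem:coe}
Let $q$ be even. A COE($q$) matrix has the form $O\,{\rm diag}(e^{\ii\theta_l})O^*$, where $O$ is Haar orthogonal and independent of the angles $\theta_l\in(-\pi,\pi]$. The empirical law of the angles tends in probability to the uniform law as $q\to\infty$. Their two-point and three-point correlation functions satisfy
\[
R_2(\theta,\theta')\le Cq^2\min\{1,q|\theta-\theta'|\},\qquad R_3\le Cq^3 .
\]
\end{lemma}
The last bounds follow from Dyson's Pfaffian formula. Its entries are $s(\theta)=\sin(q\theta/2)/(2\pi\sin(\theta/2))$, $s'(\theta)$ and $j(\theta)=\int_0^\theta s-\frac12{\rm sgn}\,\theta$. They are $O(q)$, $O(q^2)$ and $O(1)$, and $R_2(\theta,0)=s(0)^2-s(\theta)^2+s'(\theta)j(\theta)$.

The next lemma turns a subspace into a basis.

\begin{lemma}\label{lem:polar}
Let $R,R'$ be orthogonal projectors of rank $r$, let $t=\|R-R'\|_F/\sqrt r$, and let $G$ be a Gaussian array with $r$ columns. Every column $\Delta$ of $\pol(RG)-\pol(R'G)$ satisfies
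\[
\E\|\Delta\|\le Ct\sqrt{\log(2r)},\qquad \E\|\Delta\|^2\le C\big(t/\sqrt r+t^2\log(2r)\big).
\]
\end{lemma}
\begin{proof}
Assume $t>0$. Choose isometries $Q,Q'$ onto the two ranges with $Q^*Q'=\cos\Theta$, where $\Theta$ is the diagonal matrix of principal angles. Then $\|Q-Q'\|_F\le\|\Theta\|_F\le Ct\sqrt r$ and $\pol(RG)=Q\pol(Q^*G)$. The pair $(Q^*G,Q'^*G)$ has the law of $(Z_0,Z_1)$, where
\[
Z_s=\cos(s\Theta)Z+\sin(s\Theta)Z'
\]
and $Z,Z'$ are independent standard Gaussian matrices. Here $\dot Z_s=\Theta Z'_s$, with $Z'_s$ standard Gaussian and independent of $Z_s$.

Let $P(Z)$ be obtained by applying $f(\sigma)=\min\{1,\sigma/t\}$ to the singular values $\sigma_1\le\cdots\le\sigma_r$ of $Z$. The map $P$ is Lipschitz, and $\|\pol(Z)-P(Z)\|_F^2\le N$, where $N$ counts the $\sigma_l\le t$. In the singular bases, the derivative of $P$ multiplies the symmetric and the skew part of the direction entrywise by
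\[
\frac{f(\sigma_l)-f(\sigma_{l'})}{\sigma_l-\sigma_{l'}}\quad\text{and}\quad\frac{f(\sigma_l)+f(\sigma_{l'})}{\sigma_l+\sigma_{l'}},
\]
with $f'(\sigma_l)$ on the diagonal. For $l'<l$, both factors are at most $2/\sigma_l$. Given the singular values of $Z_s$, its left singular vectors are uniform, so each entry of $\dot Z_s$ in these bases has second moment $\|\Theta\|_F^2/r\le Ct^2$. Hence
\[
\E\Big[\Big\|\frac d{ds}P(Z_s)\Big\|_F^2\ \Big|\ \sigma_1,\dots,\sigma_r\Big]\le Ct^2\sum_{l\ge2}l\sigma_l^{-2}+CN .
\]
Lemma \ref{lem:gauss}(iv) gives $\E\sigma_l^{-2}\le Cr/l^2$ for $l\ge2$, and $\E\sqrt N\le\E N\le Ct\sqrt r$. After integration in $s$, the number $D=\|\pol(RG)-\pol(R'G)\|_F$ satisfies
\[
\E D\le Ct\sqrt{r\log(2r)},\qquad \E D^2\le C\big(t\sqrt r+t^2r\log(2r)\big).
\]
The columns are exchangeable, so $\E\|\Delta\|\le\E D/\sqrt r$ and $\E\|\Delta\|^2=\E D^2/r$.
\end{proof}

\section{Parallel method without communication}
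The method divides the spectrum into short slices and splits the space once inside each slice. Lemma \ref{lem:polar} then provides a basis between consecutive splittings. Neighboring slices may contain very different numbers of eigenvalues, so the error of a splitting has to be controlled relative to the smaller of its two adjacent blocks.

\subsection{One splitting step}
Call a bounded self-adjoint operator $A$ \emph{admissible} if its spectral subspace for $(-\infty,3)$ has finite dimension. Write $\#_A(J)$ for the number of its eigenvalues in $J$, and $J[\sigma]$ for the closed $\sigma$-neighborhood of $J$. We shall construct an orthogonal projector $\Pi(A)$ with
\begin{equation}\label{eq:sandwich}
\mathbf 1_{(-\infty,0)}(A)\le\Pi(A)\le\mathbf 1_{(-\infty,1)}(A).
\end{equation}

Let $q_0\ge256$ be a sufficiently large absolute constant which is a power of two. Divide each of $I_{-1}=[1/8,3/8]$ and $I_1=[5/8,7/8]$ into $32q_0$ equal closed cells. The closed middle third of a cell is a \emph{zone}, and $s_0$ denotes its length. For each zone $Z$ we fix:
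\begin{itemize}
\item the sign $\tau$ for which $I_\tau$ does not contain $Z$;
\item a smooth $\phi:\R\to[0,1]$, equal to $1$ on $I_\tau[s_0]$ and supported in the half of $(0,1)$ that contains $I_\tau$;
\item smooth functions $x,y$ with $x^2+y^2=1$, such that $x=-1$ to the left of $Z$ and $x=1$ to the right of $Z$.
\end{itemize}
Thus $x=\tau$ and $y=0$ on the support of $\phi$. The number $\chi(A)=\frac12\tr(I-x(A))$ is a smoothed count of the eigenvalues below $Z$.

A \emph{configuration} is a triple $(Z,q,\ell)$, where $\ell\ge1$ is an integer, $q\in\{0,q_0,2q_0,4q_0,\dots\}$ and $q\le2^\ell$. It is \emph{valid for $A$ at level} $\sigma\in[0,s_0]$ if
\begin{equation}\label{eq:valid}
\#_A(Z[\sigma])\le q/128,\qquad \#_A(I_\tau[s_0-\sigma])\ge16q,\qquad \#_A([-\sigma,1+\sigma])\le2^\ell .
\end{equation}
We list the configurations once and for all, in order of increasing $\ell$.

The seed has the following independent parts: $\sigma$ uniform on $[s_0/4,s_0/2]$, $\zeta$ uniform on $[0,1)$, and, for each $q>0$, Gaussian arrays $G,\Gamma$ with $q$ columns and a $q\times q$ matrix $W$. The matrix $W$ is a Cauchy matrix conditioned on
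\begin{equation}\label{eq:W}
\#_W((-\infty,-1/4])\le7q/16,\qquad \#_W((-\infty,1/4))\ge9q/16 .
\end{equation}
Since $\pi^{-1}\arctan(1/4)>1/16$, Lemma \ref{lem:coe} shows that (\ref{eq:W}) has probability at least $1/2$ when $q_0$ is large.

\begin{algorithm}[ht]
\caption{One Splitting Step}\label{alg:split}
\begin{enumerate}
\item Choose the first configuration that is valid for $A$ at level $\sigma$. If $q=0$, return $\Pi(A)=(I-x(A))/2$, which has rank $k=\chi(A)$.
\item Let $\chi^+$ be the smallest point of $\frac q{64}(\zeta+\mathbb Z)$ with $\chi^+\ge\chi(A)$. Set $k=\lfloor\chi^+\rfloor+\tau q/2$.
\item Form $\Sigma=\pol(\phi(A)^\ell G)$, $Y=q^{-1/2}y(A)\Gamma$ and
\[
X=x(A)-\tau\Sigma\Sigma^*+Y\Sigma^*+\Sigma Y^*,\qquad B=X+\Sigma W\Sigma^* .
\]
\item Return the spectral projector $\Pi(A)$ for the $k$ smallest eigenvalues of $B$.
\end{enumerate}
\end{algorithm}

We have $x(A)\Sigma=\tau\Sigma$ and $\Sigma^*Y=0$. With respect to $({\rm ran}\,\Sigma)^\perp\oplus{\rm ran}\,\Sigma$, this gives
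\begin{equation}\label{eq:block}
B=\begin{pmatrix}x(A)&Y\\ Y^*&W\end{pmatrix}.
\end{equation}
The operator $B-I$ has finite rank. We denote the eigenvalues of $B$ below $1$ by $\beta_1\le\beta_2\le\cdots$.

In the rest of this subsection, $A$ is admissible and
\[
n\ge\max\{1,\#_A([-1,2])\},\qquad L=2+\log n .
\]
Furthermore, $\varrho\ge0$ is smaller than a suitable absolute constant, and $A'$ denotes an admissible operator with $\|A'-A\|\le\varrho$.

\begin{lemma}\label{lem:config}
The configuration and the rank $k$ chosen for $A$ have the following properties.
\begin{enumerate}
\item[(i)] We have $\ell\le CL$ and $q\le n$, and the configuration is valid at level $0$ for every $A'$.
\item[(ii)] There is an event $\mathcal E$ of probability at least $1-CL^2\varrho$ on which all $A'$ choose the same configuration and the same $k$ as $A$.
\item[(iii)] $\#_A((-\infty,0))+q/4\le k\le\#_A((-\infty,1))-q/4$.
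\item[(iv)] If $q>0$ and $B$ is formed from $A'$ with this configuration, then $\beta_k,\beta_{k+1}\in(-1/4,1/4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\tau$ to maximize $\nu=\#_A(I_\tau)$. Some cell of $I_{-\tau}$ contains at most $\nu/(16q_0)$ eigenvalues. If $\nu<16q_0$, this cell is empty and we take $q=0$. Otherwise we take $q$ with $16q\le\nu<32q$, and the cell contains at most $q/128$ eigenvalues. With $\ell=\lceil\log_2(2n)\rceil$, we obtain a configuration that is valid at level $s_0$, hence at every level. So step 1 stops within the first $CL^2$ configurations. By Weyl's inequality, validity for one of $A,A'$ at level $\sigma$ implies validity for the other at level $\sigma-\varrho$. This proves (i).

The levels at which a configuration is valid for $A$ form an initial interval of $[0,s_0]$. With probability at least $1-CL^2\varrho$, the level $\sigma$ is farther than $\varrho$ from the endpoints of the first $CL^2$ such intervals. Then all $A'$ choose the same configuration. Only eigenvalues of $A$ in $Z[\varrho]$ contribute to the change of $\chi$, so
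\begin{equation}\label{eq:chi}
|\chi(A')-\chi(A)|\le Cq\varrho .
\end{equation}
For $q>0$, the lattice in step 2 comes this close to $\chi(A)$ with probability at most $C\varrho$. This proves (ii).

The number $\chi(A)$ lies between $\#_A((-\infty,0))$ and $\#_A((-\infty,1))$. It is at least $16q$ below the second count if $\tau=1$, and at least $16q$ above the first if $\tau=-1$. Since $|k-\chi(A)-\tau q/2|\le q/64$, part (iii) follows.

For (iv), put $k'=\chi(A')+\tau q/2$. By (\ref{eq:chi}), $|k-k'|\le q/32$. The number of eigenvalues of the upper left block of (\ref{eq:block}) below any point of $(-1,1)$ differs from $k'-q/2$ by at most $q/128$. The off-diagonal part has rank at most $q/64$. Together with (\ref{eq:W}), this gives
\[
\#_B((-\infty,-1/4])\le k'-\tfrac{5q}{128}<k,\qquad \#_B((-\infty,1/4))\ge k'+\tfrac{5q}{128}\ge k+1 .\qedhere
\]
\end{proof}

The eigenvalues of $B$ near $\beta_k$ have spacing of order $1/q$. The following lemma shows that this small spacing costs only logarithms in the norm $\|\cdot\|_{(q)}$.

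\begin{lemma}\label{lem:key}
Let $X$ be self-adjoint with $X-I$ of finite rank, and let $\Sigma:\R^q\to\HH$ be an isometry, with $q\ge4$ even. Assume that $\gamma\ge\max\{1,\|X\|\}$ and
\begin{equation}\label{eq:obs}
\|v\|\le\gamma\big(\|(X-t)v\|+\|\Sigma^*v\|\big)\qquad\text{for all }v\in\HH,\ |t|\le1/2 .
\end{equation}
Let $W$ be an unconditioned Cauchy matrix, $B=X+\Sigma W\Sigma^*$, and $\mathcal K=\{k:|\beta_k|,|\beta_{k+1}|\le1/4\}$. Let $\Pi_k$ be the spectral projector for $\beta_1,\dots,\beta_k$, and $\Pi_k'[E]$ its derivative with respect to $B$ in a fixed bounded self-adjoint direction $E$. Then, for $1\le p<2$,
\begin{align}
\E\max_{k\in\mathcal K}(\beta_{k+1}-\beta_k)^{-1}&\le C\gamma^Cq^3,\label{eq:gap}\\
\frac1q\,\E\sum_{k\in\mathcal K}\|\Pi_k'[E]\|_{(q)}^p&\le C\gamma^C\big(\log q+(2-p)^{-2}\big)\|E\|^p .\label{eq:key}
\end{align}
\end{lemma}
\begin{proof}
Assume $\|E\|=1$, and write $\lesssim$ for inequalities up to a factor $C\gamma^C$. In Steps 1 and 2 we fix $|t|\le1/2$ and $0<\xi\le\xi_0:=1/(4\gamma)$.

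\emph{Step 1: reduction to a COE matrix.} Consider the map $(v,g)\mapsto(X-t)v+\Sigma g$ from $\HH\times\R^q$ to $\HH$. By (\ref{eq:obs}), its adjoint is bounded below, so it has a right inverse of norm at most $\sqrt2\gamma$. Since $X-t$ is a finite rank perturbation of $(1-t)I$, the kernel $\mathcal N$ of the map has dimension $q$. For $(v,g),(\hat v,\hat g)\in\mathcal N$,
\[
\|v\|\le\gamma(\|g\|+\|\Sigma^*v\|),\qquad\|g\|\le2\gamma\|v\|,\qquad\langle\Sigma^*v,\hat g\rangle=-\langle v,(X-t)\hat v\rangle=\langle g,\Sigma^*\hat v\rangle .
\]
Thus $(v,g)\mapsto(\Sigma^*v,g)$ is injective on $\mathcal N$. An orthonormal basis of its image yields a parametrization $\mathcal N=\{(Jz,F_2z):z\in\R^q\}$ such that, with $F_1=\Sigma^*J$,
\[
F_1^*F_1+F_2^*F_2=I,\qquad F_1^*F_2=F_2^*F_1,\qquad\|z\|\lesssim\|Jz\|\lesssim\|z\| .
\]
So $U=F_1+\ii F_2$ is unitary. Neither $U$ nor $J$ depends on $W$. With $S=(I+\ii W)(I-\ii W)^{-1}$, the matrix $\widetilde S=U^{-1}S\overline U$ therefore has law COE($q$). Expanding the products gives
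\begin{equation}\label{eq:cayley}
U(\widetilde S-I)=2\ii\,(I-\ii W)^{-1}(WF_1-F_2).
\end{equation}

For any $v\in\HH$, the pair $(v,W\Sigma^*v)$ is mapped to $(B-t)v$. Hence
\[
(v,W\Sigma^*v)=(Jz,F_2z)+(v',g'),\qquad\|(v',g')\|\le\sqrt2\gamma\|(B-t)v\|,
\]
where $z,v',g'$ are linear in $v$. It follows that $(WF_1-F_2)z=g'-W\Sigma^*v'$. By (\ref{eq:cayley}),
\begin{equation}\label{eq:lift}
v=Jz+v',\qquad\|(\widetilde S-I)z\|\le4\gamma\|(B-t)v\| .
\end{equation}

\emph{Step 2: one spectral interval.} Write $\widetilde S=O\,{\rm diag}(e^{\ii\theta_l})O^*$ and put
\[
\kappa_l=\frac{\xi^2}{\xi^2+|e^{\ii\theta_l}-1|^2},\qquad K=O\,{\rm diag}(\sqrt{\kappa_l})O^*,\qquad\nu=\sum_l\kappa_l .
\]
Then $\|K^{-1}z\|^2=\|z\|^2+\xi^{-2}\|(\widetilde S-I)z\|^2$. Let the $N=N(t,\xi)$ columns of $Q$ be orthonormal eigenvectors of $B$ for all its eigenvalues in $[t-\xi,t+\xi]$. Applying (\ref{eq:lift}) on their span gives
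\begin{equation}\label{eq:Q}
Q=JKQ_1+Q_2,\qquad\|Q_1\|\lesssim1,\qquad\|Q_2\|\le\sqrt2\gamma\xi\le1/2 .
\end{equation}
So $JKQ_1$ has $N$ singular values of size at least $1/2$. Consequently at least $N$ of the $\kappa_l$ exceed a threshold $c\gamma^{-C}$, which implies $N\le q$ and $N\lesssim\nu$.

Let $\mathcal T$ be the event that at least two of the $\kappa_l$ exceed this threshold. It depends only on the angles and contains $\{N\ge2\}$. Let $\nu_2$ and $\nu_3$ be the sums of $\kappa_l\kappa_{l'}$ and of $\kappa_l\kappa_{l'}\kappa_{l''}$ over distinct ordered indices. On $\mathcal T$ we have $\nu_2\ge\nu(\nu-\max_l\kappa_l)\gtrsim\nu^2$, and therefore $\nu^3\lesssim\nu\nu_2\le2\nu_2+\nu_3$. The function of $\theta$ defining $\kappa_l$ has integral at most $C\xi$. Its integral against $\min\{1,q|\theta|\}$ is at most $Cq\xi^2\omega_\xi$, where $\omega_\xi=1+\log^+(1/(q\xi))$. Lemma \ref{lem:coe} now gives
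\begin{equation}\label{eq:nu}
\E[\mathbf 1_{\mathcal T}\nu^3]\lesssim(q\xi)^3\omega_\xi .
\end{equation}

Let $F=F(t,\xi)$ be the Hilbert--Schmidt norm of the off-diagonal part of $Q^*EQ$. It vanishes if $N<2$. Put $\bar e=\tr(J^*EJ)/\tr(J^*J)\in[-1,1]$ and $M=J^*(E-\bar e)J$. By (\ref{eq:Q}),
\[
F^2\le\|Q^*(E-\bar e)Q\|_F^2\lesssim\|KMK\|_F^2+\xi^2N .
\]
The matrix $M$ is deterministic, symmetric and traceless. So every entry of $O^*MO$, including those on the diagonal, has second moment at most $2\|M\|_F^2/q^2\lesssim1/q$. Averaging first over $O$, we obtain
\[
\E[NF^p]\lesssim\E\big[\mathbf 1_{\mathcal T}\,\nu\,(\nu^2/q+\xi^2\nu)^{p/2}\big].
\]
If $q\xi\le1$, the right side is $\lesssim q^{-p/2}\E[\mathbf 1_{\mathcal T}\nu^3]$, because $\nu\gtrsim1$ on $\mathcal T$. If $q\xi\ge1$, then (\ref{eq:nu}) and Jensen's inequality give $\E[\mathbf 1_{\mathcal T}\nu^m]\lesssim(q\xi)^m$ for $0<m\le3$. In both cases,
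\begin{equation}\label{eq:NF}
\E[NF^p]\lesssim q^{1+p/2}\xi^{1+p}\min\{1,q\xi\}^{2-p}\omega_\xi .
\end{equation}

\emph{Step 3: summation over scales.} Now let $\xi$ run through $\xi_0,\xi_0/2,\xi_0/4,\dots$. Suppose that $k\in\mathcal K$, $l\le k<l'$ and $\beta_{l'}-\beta_l\le\xi/2$. Then $\beta_l,\beta_k,\beta_{l'}\in[t-\xi,t+\xi]$ whenever $|t-\beta_k|\le\xi/2$. In particular, (\ref{eq:nu}) gives
\[
\E\,\big|\{k\in\mathcal K:\beta_{k+1}-\beta_k\le\xi/2\}\big|\le\frac1\xi\int_{-1/2}^{1/2}\E[N\mathbf 1_{N\ge2}]\,dt\lesssim q^3\xi^2\omega_\xi .
\]
Thus the gaps are almost surely positive. Multiplying by $4/\xi$ and summing proves (\ref{eq:gap}).

Let $v_l$ be the eigenvectors of $B$, and define
\[
D_k(\xi)^2=\sum_{\substack{l\le k<l'\\ \xi/4<\beta_{l'}-\beta_l\le\xi/2}}\frac{\langle v_{l'},Ev_l\rangle^2}{(\beta_{l'}-\beta_l)^2}.
\]
The same observation and (\ref{eq:NF}) yield
\begin{equation}\label{eq:Dk}
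\E\sum_{k\in\mathcal K}D_k(\xi)^p\le\frac1\xi\int_{-1/2}^{1/2}\E\big[N(4F/\xi)^p\big]\,dt\lesssim q^{1+p/2}\min\{1,q\xi\}^{2-p}\omega_\xi .
\end{equation}

We have $\Pi_k'[E]=-(R+R^*)$, where $R=(I-\Pi_k)R\Pi_k$ solves $BR-RB=(I-\Pi_k)E\Pi_k$. The block of $R$ in which both eigenvalues lie within $\xi_0/4$ of $\beta_k$ has squared Hilbert--Schmidt norm at most $\sum_\xi D_k(\xi)^2$. The rest of $R$ consists of two blocks. Each solves a Sylvester equation whose spectra lie in opposite half-lines at distance at least $\xi_0/4$, so each has norm at most $4/\xi_0$ \cite{Bhatia}. Since $p\le2$,
\[
\|\Pi_k'[E]\|_{(q)}^p\lesssim1+q^{-p/2}\sum_\xi D_k(\xi)^p .
\]
Finally, $|\mathcal K|\lesssim q$ because $N\le q$, and $\sum_\xi\min\{1,q\xi\}^{2-p}\omega_\xi\le C(\log q+(2-p)^{-2})$. Now (\ref{eq:key}) follows from (\ref{eq:Dk}).
\end{proof}

\begin{theorem}\label{thm:split}
Algorithm \ref{alg:split} is almost surely well defined and satisfies (\ref{eq:sandwich}). Let $p=2-1/L$, and let $\mathcal E$ be the event of Lemma \ref{lem:config}. For every fixed admissible $A'$ with $\|A'-A\|\le\varrho$,
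\[
\Big(\E\big[\mathbf 1_{\mathcal E}\|\Pi(A')-\Pi(A)\|_{(q)}^p\big]\Big)^{1/p}\le CL^2\varrho .
\]
\end{theorem}
\begin{proof}
Condition on $\sigma$, which fixes the configuration of $A$. If $q=0$, then $Z$ contains no eigenvalue and the claims follow from (\ref{eq:oplip}). Let $q>0$. Apply steps 3 and 4 to $A_s=A+s(A'-A)$, $0\le s\le1$, keeping the configuration and the rank $k$ of $A$. Call the result $\Pi_s$. On $\mathcal E$ we have $\Pi_1=\Pi(A')$. Below, a bound \emph{in moments} means a bound in $L^m$ for a sufficiently large absolute constant $m$. We choose $q_0$ large in terms of $m$.

\emph{The isometry $\Sigma$.} Let $\varphi=\phi(A_s)$ and $\Phi=\varphi^\ell$. By (\ref{eq:valid}), $\Phi$ has at least $16q$ eigenvalues equal to $1$, so $\|\Phi\|_F\ge4\sqrt q$. The rank of $\dot\varphi$ is at most $2^{\ell+1}$. H\"older's inequality for Schatten norms and (\ref{eq:oplip}) give
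\[
\|\dot\Phi\|_F\le\ell\|\dot\varphi\|_{S_{2\ell}}\|\varphi\|_{S_{2\ell}}^{\ell-1}\le C\ell\varrho\|\Phi\|_F,\qquad\|\dot\Phi\|\le C\ell\varrho .
\]
By Lemma \ref{lem:gauss}(i), $\|\dot\Phi G\|\le C\ell\varrho\|\Phi\|_F$ in moments. By part (ii) of that lemma, $s_{\min}(\Phi G)\ge\|\Phi\|_F/2$ outside an event of probability $\exp(-c\|\Phi\|_F^2)$. Moreover, $s_{\min}(\Phi G)$ is always at least the smallest singular value of a standard Gaussian $16q\times q$ matrix. Part (iii) and the Cauchy--Schwarz inequality therefore give $\|\Phi\|_F/s_{\min}(\Phi G)\le C$ in moments.

A nonnegative Lipschitz function on $[0,1]$ with an integrable reciprocal has no zero. By Fubini's theorem, $\Phi G$ thus has full rank for all $s$, almost surely, and $\Sigma$ is $C^1$. The standard bound $\|\dot\Sigma\|\le2\|\dot\Phi G\|/s_{\min}(\Phi G)$ for the polar factor shows that $\|\dot\Sigma\|\le CL\varrho$ in moments.

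\emph{Condition (\ref{eq:obs}).} The rank of $y(A_s)$ is at most $q/128$. By Lemma \ref{lem:gauss}, $\|Y\|\le C$ and $\|\dot Y\|\le C\varrho$ in moments. It also gives $\|y(A_s)v\|\le\gamma_1\|Y^*v\|$ for all $v$, where $\gamma_1\ge1$ is bounded in moments. For $v\perp{\rm ran}\,\Sigma$ and $|t|\le1/2$,
\[
\|(X-t)v\|^2=\|(x(A_s)-t)v\|^2+\|Y^*v\|^2\ge\|v\|^2/(4\gamma_1^2),
\]
because $(x-t)^2+y^2\ge1/4$. Decomposing a general $v$, we see that Lemma \ref{lem:key} applies with $\gamma=C\gamma_1(1+\|Y\|)$, which is bounded in moments.

\emph{The projector.} The rank $k$ is independent of $(G,\Gamma,W)$ and takes each value with probability at most $64/q$. It belongs to $\mathcal K$ by Lemma \ref{lem:config}(iv). The conditioning (\ref{eq:W}) at most doubles expectations of nonnegative quantities. Hence (\ref{eq:gap}) and the observation on Lipschitz functions show that, almost surely, $\beta_k<\beta_{k+1}$ for all $s$. So $\Pi_s$ is well defined and $C^1$. For $s=0$, the operator $B$ equals $-I$ and $I$ on the spectral subspaces of $A$ for $(-\infty,0)$ and $[1,\infty)$, respectively. This proves (\ref{eq:sandwich}).

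The norm of $W$ may be large, so we remove it from $\dot B$ by a rotation. The operator
\[
\Psi=\dot\Sigma\Sigma^*-\Sigma\dot\Sigma^*-\Sigma(\Sigma^*\dot\Sigma)\Sigma^*
\]
is skew and satisfies $\Psi\Sigma=\dot\Sigma$. Therefore
\[
\dot B=[\Psi,B]+E,\qquad E=\dot X-[\Psi,X],\qquad\dot\Pi_s=[\Psi,\Pi_s]+\Pi_k'[E].
\]
The operators $\Psi$ and $E$ are independent of $(W,k)$, and their norms are at most $CL\varrho$ in moments. Apply (\ref{eq:key}) conditionally on $(G,\Gamma)$, and then use H\"older's inequality. This gives
\[
\big(\E\|\dot\Pi_s\|_{(q)}^p\big)^{1/p}\le CL^{2/p}L\varrho\le CL^2\varrho ,
\]
since $2/p=1+1/(2L-1)$. Integration in $s$ completes the proof.
\end{proof}

\subsection{Parallel scheme and error estimates}
For $j\in\mathbb Z$ and $T\in\mathcal C$, put
\[
t_j=e^{-j\eps/8},\qquad A_j=\frac{t_jI-T}{t_j-t_{j+1}} .
\]
These operators are admissible. Let $\Pi_j(T)=\Pi(A_j)$ be computed with an independent seed for each $j$, and let $k_j$ and $q_j$ be the corresponding values of $k$ and $q$. By (\ref{eq:sandwich}),
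\begin{equation}\label{eq:nested}
\mathbf 1_{(t_j,\infty)}(T)\le\Pi_j(T)\le\mathbf 1_{(t_{j+1},\infty)}(T).
\end{equation}
Hence $R_j(T)=\Pi_{j+1}(T)-\Pi_j(T)$ is a projector of rank $r_j=k_{j+1}-k_j$. Lemma \ref{lem:config}(iii) gives
\begin{equation}\label{eq:rq}
4r_j\ge q_j+q_{j+1} .
\end{equation}
The common seed consists of the seeds of all splittings and of further independent Gaussian arrays $G_{j,r}$ with $r$ columns.

\begin{algorithm}[ht]
\caption{Parallel Scheme without Communication}\label{alg:par}
Process $i$ holds the common seed and its own operator $T_i\in\mathcal C$, and does the following.
\begin{enumerate}
\item Find $j$ with $t_{j+1}<\mu_i(T_i)\le t_j$, and perform the splittings $j-1$, $j$, $j+1$ for $T_i$.
\item Find $j'\in\{j-1,j\}$ with $k_{j'}<i\le k_{j'+1}$.
\item Return column $i-k_{j'}$ of $\pol(R_{j'}(T_i)G_{j',r_{j'}})$, denoted by $w_i(T_i)$.
\end{enumerate}
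\end{algorithm}
If $T_i$ has rank less than $i$, we set $w_i(T_i)=0$.

\begin{theorem}\label{thm:main}
Let $T\in\mathcal C$ and $0<\eps\le1/2$. Almost surely, the vectors $w_i(T)$ with $\mu_i>0$ form an orthonormal basis of $(\ker T)^\perp$, and
\begin{equation}\label{eq:loc}
w_i(T)\in{\rm span}\{u_l:l\in\Lambda_i(T)\}.
\end{equation}
Let $\mathcal I$ be a finite set of such indices. For $i\in\mathcal I$, let $T_i\in\mathcal C$ be fixed independently of the seed, with $\lambda_i\|T_i-T\|\le\delta$. Then
\begin{equation}\label{eq:maina}
\E\|w_i(T_i)-w_i(T)\|\le C\log^{5/2}(2n_i)\,\frac\delta\eps\qquad(i\in\mathcal I).
\end{equation}
If $n_i\le n$ for $i\in\mathcal I$, and the numbers $\log\lambda_i$, $i\in\mathcal I$, are covered by $M$ intervals of length $\eps$, then also
\begin{equation}\label{eq:mainb}
\E\min\Big\{1,\sum_{i\in\mathcal I}\|w_i(T_i)-w_i(T)\|^2\Big\}\le CM\sqrt n\,\log^{5/2}(2n)\,\frac\delta\eps .
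\end{equation}
\end{theorem}
\begin{proof}
By (\ref{eq:nested}), the projectors $R_j(T)$ are mutually orthogonal and sum to the projector onto $(\ker T)^\perp$. The range of $R_j(T)$ lies in the spectral subspace for $(t_{j+2},t_j]$. This interval also contains $\mu_i$ for $k_j<i\le k_{j+1}$. The first assertions follow.

Fix $j$ and consider the indices $i\in\mathcal I$ with $t_{j+1}<\mu_i\le t_j$. They satisfy $k_{j-1}<i\le k_{j+1}$, and there are at most $n$ of them. (For (\ref{eq:maina}), take $\mathcal I=\{i\}$ and $n=n_i$.) If $|j'-j|\le1$, every eigenvalue of $A_{j'}$ in $[-1,2]$ has its index in $\Lambda_i(T)$. Replacing $T$ by $T_i$ changes $A_{j'}$ by at most $\varrho=C\delta/\eps$. We may assume that $\varrho$ is small, since otherwise both estimates are trivial.

Let $\mathcal E$ be the intersection of the three events from Lemma \ref{lem:config}. It does not depend on $i$, and $\PP(\mathcal E^c)\le CL^2\varrho$. On $\mathcal E$, the index $i$ has the same block $j'$ and the same position in it for $T$ and $T_i$. By Theorem \ref{thm:split},
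\[
\Xi_i:=\mathbf 1_{\mathcal E}\sum_{|l-j|\le1}\|\Pi_l(T_i)-\Pi_l(T)\|_{(q_l)}\qquad\text{satisfies}\qquad(\E\Xi_i^p)^{1/p}\le CL^2\varrho .
\]
Let $r=r_{j'}\le n$. The difference $R_{j'}(T_i)-R_{j'}(T)$ has rank at most $2r$. By (\ref{eq:rq}) and the monotonicity of the norms, on $\mathcal E$ we have
\[
\frac{\|R_{j'}(T_i)-R_{j'}(T)\|_F}{\sqrt r}=2\|R_{j'}(T_i)-R_{j'}(T)\|_{(4r)}\le2\Xi_i .
\]
Put $\Delta_i=\mathbf 1_{\mathcal E}\|w_i(T_i)-w_i(T)\|$. Lemma \ref{lem:polar}, applied conditionally on the splittings, gives $\E\Delta_i\le C\sqrt L\,\E\Xi_i$. Adding $2\PP(\mathcal E^c)$ proves (\ref{eq:maina}).

For (\ref{eq:mainb}), let $\Xi=(\sum_i\Xi_i^2)^{1/2}\le(\sum_i\Xi_i^p)^{1/p}$. Then $\E\Xi\le Cn^{1/p}L^2\varrho\le C\sqrt nL^2\varrho$. Use the second bound of Lemma \ref{lem:polar} and the Cauchy--Schwarz inequality in each of the two blocks. The conditional expectation of $\sum_i\Delta_i^2$ is then at most $C(\Xi+L\Xi^2)$. Therefore
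\[
\E\min\Big\{1,\sum_i\Delta_i^2\Big\}\le\E\min\{1,C(\Xi+L\Xi^2)\}\le C\sqrt L\,\E\Xi .
\]
Add $\PP(\mathcal E^c)$ and sum over the at most $10M$ relevant values of $j$.
\end{proof}

\begin{remark}\label{rem:gram}
Let $\widetilde U$ have the columns $w_i(T_i)$, $i\in\mathcal I$, and let $\rho$ bound the right side of (\ref{eq:maina}). Each off-diagonal entry of $\widetilde U^*\widetilde U$ has expected modulus at most $2\rho$. By Mirsky's inequality \cite{Bhatia}, the expected fraction of singular values of $\widetilde U$ outside $[1/2,3/2]$ is at most $8\rho$. When the right side of (\ref{eq:mainb}) is small, $\|\widetilde U^*\widetilde U-I\|$ itself is small with high probability.
\end{remark}

We return to the model problem and take $\eps$ to be the size of the relative discretization error in the energy norm.

\begin{corollary}\label{cor:fem}
Let $0<\eps\le1/2$. For $i=1,\dots,m$, let $V_i\subset V$ be a finite dimensional space, chosen independently of the seed, with $\sqrt{\lambda_i}\,\eta(V_i)\le\eps$. Let $T_i$ be its discrete solution operator, and put $\widetilde w_i=w_i(T_i)\in V_i$, $w_i=w_i(T)$ and $\rho_i=\eps\log^{5/2}(2n_i)$. Then
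\begin{align}
\|\lambda_iT\widetilde w_i-\widetilde w_i\|_a&\le C\sqrt{\lambda_i}\,\eps\qquad\text{almost surely},\label{eq:res}\\
\E\|w_i-\widetilde w_i\|_b+\lambda_i^{-1/2}\,\E\|w_i-\widetilde w_i\|_a&\le C\rho_i,\label{eq:en}\\
\E|b(\widetilde w_i,\widetilde w_l)|&\le C(\rho_i+\rho_l)\qquad(i\ne l).\label{eq:orth}
\end{align}
The constant is independent of $m$, the gaps, the multiplicities and the spaces $V_i$.
\end{corollary}
\begin{proof}
By (\ref{eq:eta}), Theorem \ref{thm:main} applies with $\delta=\eps^2$. So $e=\|w_i-\widetilde w_i\|_b$ satisfies $\E e\le C\rho_i$, which gives (\ref{eq:orth}).

By Weyl's inequality, the $i$-th discrete eigenvalue lies in $[\lambda_i,\lambda_i/(1-\eps^2)]$. By (\ref{eq:loc}), we can write $w_i=Tf$ and $\widetilde w_i=T_i\widetilde f$ with
\[
\|f-\lambda_iw_i\|_b+\|\widetilde f-\lambda_i\widetilde w_i\|_b\le C\eps\lambda_i .
\]
Expansion in the discrete eigenfunctions gives $\|\lambda_iT_i\widetilde w_i-\widetilde w_i\|_a\le C\eps\sqrt{\lambda_i}$. Together with $\lambda_i\|(T-T_i)\widetilde w_i\|_a\le\lambda_i\eta(V_i)$, this proves (\ref{eq:res}).

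Finally, $\|w_i-T_if\|_a\le C\eps\sqrt{\lambda_i}$ and $\|w_i-T_if\|_b\le C\eps^2$. The function $z=T_if-\widetilde w_i\in V_i$ satisfies
\[
\|z\|_a^2=b(f-\widetilde f,z)\le\lambda_i(e+C\eps)(e+C\eps^2).
\]
Thus $\|w_i-\widetilde w_i\|_a\le C\sqrt{\lambda_i}(e+\eps)$, and (\ref{eq:en}) follows.
\end{proof}

\begin{remark}
For linear elements under $H^2$ regularity, $\eta(V_h)=O(h)$. If all meshes are shape-regular with size at most $h$, the relative errors above are $O(\sqrt{\lambda_m}\,h)$ up to the logarithm. This is the order of the energy estimate in \cite[Corollary 3.1]{XXZ}, without its dependence on the gap. The function $w_i$ mixes eigenfunctions within the tolerance. It equals $\pm u_i$ when $n_i=1$.
\end{remark}

\section{Work estimate of the parallel method}
The projectors $\Pi_j$ involve the whole lower spectrum, but their differences can be computed from one window.

\begin{proposition}
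In the finite element setting, let $\bar n=|\Lambda_i(T_i)|$ and $N_i=\dim V_i$. Process $i$ needs only the discrete eigenpairs in $\Lambda_i(T_i)$, together with their indices. Given these and the seed, it uses $O(\bar n^2)$ coordinates of the Gaussian arrays along the eigenvectors, a bounded number of dense products and factorizations of order at most $\bar n$, and $O(\bar nN_i)$ further operations.
\end{proposition}
\begin{proof}
For each of the three splittings, the window contains all eigenvalues of $A_j$ in $[-1,2]$. These eigenvalues and their indices determine the configuration and $k_j$. The spectral subspace $\mathcal F_j$ of $A_j$ for $[0,1)$ contains the ranges of $\Sigma$ and $Y$ and is invariant under $B$. Hence $\Pi_j=\mathbf 1_{(-\infty,0)}(A_j)+\Pi_j^0$, where $\Pi_j^0$ is computed inside $\mathcal F_j$. It follows that
\[
R_j=(\mathbf 1_{[0,1)}(A_j)-\Pi_j^0)+\Pi_{j+1}^0 .
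\]
All steps can thus be done in the coordinates of the window. The output is one linear combination of $\bar n$ finite element functions.
\end{proof}

\begin{remark}
These are the data produced by spectrum slicing with an inertia count \cite{GLS}. A process responsible for a whole slice obtains all its outputs from the same three splittings. The proposition does not include the cost of computing the window, and we do not claim that one output costs as little as one boundary value problem. Rounding errors and the truncation of the Gaussian series are not analyzed.
\end{remark}

\section{Lower bounds}
A \emph{scheme} is any family of measurable maps $f_i(\omega,T)$ with values in the unit sphere, where $\omega$ is a common random seed. Process $i$ returns $f_i(\omega,T_i)$, and we suppress $\omega$ in the notation. There is no restriction on work. The examples below are general positive definite matrices; we do not claim that they arise from particular meshes.

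For a projector $P$ of rank $n$ on $\R^{2n}$, let $T_P=I+2\eps P$, and let $\mathcal O(P)$ be the set of isometries from $\R^n$ onto its range. Since $\log(1+2\eps)>\eps$, these are exactly the orthonormal families that satisfy (\ref{eq:loc}) for $T_P$ and $i\le n$. By (\ref{eq:mainb}), the outputs of Algorithm \ref{alg:par} are close to $\mathcal O(P)$ with high probability when $\delta\ll\eps/(\sqrt n\log^{5/2}(2n))$. The next theorem shows that no scheme can guarantee this at $\delta=C\eps/\sqrt n$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0,n_0>0$ with the following property. For $n\ge n_0$ and every scheme on $\R^{2n}$, there are rank $n$ projectors $P,P'$ with $\|P-P'\|\le C_0/\sqrt n$, and a choice of $T_i\in\{T_P,T_{P'}\}$, such that $\widetilde U=[f_1(T_1),\dots,f_n(T_n)]$ satisfies
\begin{equation}\label{eq:lower}
\E\min\{1,\dist(\widetilde U,\mathcal O(P))\}\ge c_0 .
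\end{equation}
Here the distance is taken in the operator norm.
\end{theorem}
\begin{proof}
Let $c_0=10^{-5}$ and $\varrho=C_0/\sqrt n$. We choose $C_0$ below and then take $n_0$ large, so that in particular $\varrho\le c_0$. Suppose that (\ref{eq:lower}) fails for all inputs of the stated form. We shall construct a continuous frame for a nontrivial vector bundle.

\emph{Step 1: stability up to signs.} Let $U(P)\in\mathcal O(P)$ be a measurably chosen nearest point to $[f_i(T_P)]_{i\le n}$. For isometries define
\[
d(U,U')=\min_D\|U-U'D\|\le2,
\]
where $D$ runs over diagonal sign matrices. This is a pseudometric.

Let $\|P-P'\|\le\varrho$ and $M=U(P)^*U(P')$. For $S\subset\{1,\dots,n\}$, let $\widehat U$ take its columns in $S$ from $U(P)$ and the others from $U(P')$. Apply the assumption to this mixed input and to the two unmixed inputs. This gives $\E\min\{1,\dist(\widehat U,\mathcal O(P))\}\le3c_0$. The block $M_{S,S^c}$ has norm at most $1$ and is a block of $\widehat U^*\widehat U-I$, so $\E\|M_{S,S^c}\|\le9c_0$.

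The off-diagonal part $M_{\rm off}$ is four times the average of these blocks over all $S$. Hence $\E\|M_{\rm off}\|\le36c_0$. Moreover,
\[
\|U(P')-U(P)\,{\rm diag}(M)\|\le\varrho+\|M_{\rm off}\| ,
\]
and the same number bounds each $1-|M_{ii}|$. Therefore
\begin{equation}\label{eq:signs}
\E\,d(U(P),U(P'))\le74c_0\qquad\text{whenever }\|P-P'\|\le\varrho .
\end{equation}

\emph{Step 2: smoothing.} Let $Z$ be a standard Gaussian element of the space of symmetric matrices with the norm $\|\cdot\|_F$. For a symmetric matrix $P$, let $\widehat P$ be the spectral projector for the $n$ largest eigenvalues of $P+\varrho Z/(12\sqrt n)$. We have $\|Z\|\le3\sqrt n$ with probability at least $1-2e^{-n/2}$. If $P$ is a rank $n$ projector, then $\|\widehat P-P\|\le\varrho/2$ on this event, by the Davis--Kahan theorem.

For a fixed seed and independent copies $\widehat P,\widehat P'$, define
\[
\psi(P)=\E\,d(U(\widehat P),U(\widehat P')).
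\]
By (\ref{eq:signs}), we can fix a seed for which the mean of $\psi$ over uniformly distributed rank $n$ projectors is at most $80c_0$. The laws of $\widehat P_1$ and $\widehat P_2$ have total variation distance at most $C\sqrt n\|P_1-P_2\|_F/\varrho$, because this holds for the underlying Gaussian laws. So the smooth function $\psi$ satisfies $\|\nabla\psi\|_F\le C\sqrt n/\varrho$.

\emph{Step 3: a sphere on which $\psi$ is small.} For $z\in\mathbb{CP}^1\cong S^2$, let $\pi_z$ be the real rank two projector of $\R^4=\mathbb C^2$ onto the complex line $z$. With $O$ Haar orthogonal, put
\[
P_z=O(I_{n-2}\oplus\pi_z\oplus0_{n-2})O^* .
\]
Each $P_z$ is uniformly distributed. Its derivative along a unit tangent vector of $S^2$ is a sum of two bounded multiples of matrices $uv^*+vu^*$. Given $P_z$, the vectors $u$ and $v$ in each term are independent and uniform on the unit spheres of its range and its kernel. For any matrix $F$ determined by $P_z$, the conditional expectation of $(u^*Fv)^4$ is at most $9\|F\|_F^4/n^4$. Consequently
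\[
\E\int_{S^2}|\nabla_z\psi(P_z)|^4\le C(\varrho\sqrt n)^{-4}=CC_0^{-4}.
\]
By Morrey's inequality, a function on $S^2$ exceeds its mean by at most $C$ times the $L^4$ norm of its gradient. So $\E\sup_z\psi(P_z)\le80c_0+C/C_0$. For large $C_0$, we can fix $O$ such that $\psi(P_z)\le10^{-3}$ for all $z$.

\emph{Step 4: the obstruction.} For each $z$ there is an isometry $U_z$ with $\E\,d(U_z,U(\widehat P_z))\le10^{-3}$. With probability at least $0.8$,
\[
d(U_z,U(\widehat P_z))\le0.01\qquad\text{and}\qquad\|\widehat P_z-P_z\|\le\varrho/2 .
\]
In particular, $\|(I-P_z)U_z\|\le0.02$. If $z,z'$ are so close that the laws of $\widehat P_z$ and $\widehat P_{z'}$ have total variation distance at most $1/2$, some projector satisfies the displayed conditions for both points. Then $d(U_z,U_{z'})\le0.02$.

Triangulate $S^2$ so finely that this holds on every edge, and that $P_z$ varies by at most $0.02$ on every triangle. Each edge carries a unique sign matrix $D$ with $\|U_z-U_{z'}D\|\le0.02$. The product around a triangle is within $0.06$ of $I$, so it equals $I$. Since $S^2$ is simply connected, we can change the signs of the columns at the vertices so that $D=I$ on every edge.

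Let $U^\sharp(z)$ be the piecewise linear interpolant of these vertex values. The matrix $P_zU^\sharp(z)$ is continuous in $z$ and within $0.06$ of an isometry. It therefore trivializes the bundle with fibers ${\rm ran}\,P_z$. But this bundle is the sum of a trivial bundle and the real bundle underlying the tautological line bundle of $\mathbb{CP}^1$. Its second Stiefel--Whitney class is the reduction modulo two of the first Chern class of that line bundle, which is nonzero \cite{MS}. This contradiction proves the theorem.
\end{proof}

\begin{remark}
If every output satisfies (\ref{eq:loc}) for its own operator, then $\|(I-P)\widetilde U\|\le\|P-P'\|\,\|\widetilde U\|$. For large $n$, (\ref{eq:lower}) then implies $\E\min\{1,\|\widetilde U^*\widetilde U-I\|\}\ge c$, so it is orthogonality that fails. Common information that does not depend on $P$ is already allowed in a scheme. An example is a coarse approximation that sees one unsplit eigenvalue of multiplicity $2n$.
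\end{remark}

The last result shows that the ratio $\delta/\eps$ and the randomness are both needed. Its second part is a discrete form of the classical sign change around a conical intersection \cite{HLH}.

\begin{proposition}\label{prop:two}
Let $\eps\le1/20$ and $\delta>0$. Consider a scheme on $\R^2$ such that $\|(\lambda_1T-I)f_1(T)\|\le\eps$ almost surely whenever $I\le T\le2I$. Then there are such matrices $T,T'$ with $\|T-T'\|\le\delta$ and
\[
\E|\langle f_1(T),f_2(T')\rangle|\ge c\min\{1,\delta/\eps\}.
\]
If the scheme is deterministic, the right side can be replaced by $1/2$.
\end{proposition}
\begin{proof}
Let $z_\theta=(\cos\theta,\sin\theta)^*$ and $T_\theta=I+20\eps z_\theta z_\theta^*$. The residual bound gives $\sin\angle(f_1(T_\theta),z_\theta)\le1/10$, where angles are taken between lines. In the plane,
\begin{equation}\label{eq:plane}
\angle(f_1(T),f_1(T'))\le\arcsin|\langle f_1(T),f_2(T')\rangle|+\arcsin|\langle f_1(T'),f_2(T')\rangle| .
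\end{equation}
We can pass from $T_0$ to $T_{\pi/2}$ in $\lceil10\pi\eps/\delta\rceil$ steps of norm at most $\delta$. The line of $f_1$ turns by at least $1$ on the way. Summing (\ref{eq:plane}) proves the first claim.

Suppose that the scheme is deterministic and that all inner products in question are smaller than $1/2$ in modulus. The matrices $T_\theta$, $0\le\theta\le\pi$, form a circle. Triangulate a fine inscribed polygon with edges shorter than $\delta$. By (\ref{eq:plane}), the signed angle between the lines of $f_1$ along each edge has modulus less than $\pi/3$. Its sum around a triangle is a multiple of $\pi$, hence zero. Its sum around the boundary is $\pi$, which is a contradiction.
\end{proof}

\begin{remark}
For general operators, the residual and the inner products thus cannot both be $o(\sqrt\delta)$. Corollary \ref{cor:fem} attains $\sqrt\delta$ up to the logarithm. At least one logarithm is needed in (\ref{eq:maina}). For diagonal $n\times n$ matrices, the expected squared coordinates of $w_1(T)$ form an $\eps$-approximate soft maximum of the numbers $\log T_{ll}$. Every such map has Lipschitz constant at least $\log_2n/(4\eps)$ from $\ell^\infty$ to $\ell^1$ \cite{Softmax}.
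\end{remark}

\section{Concluding remarks}
A shared random seed can take the place of eigenvalue gaps and of a common mesh, provided that approximate eigenfunctions are accepted and the meshes do not depend on the seed. Each output then lies close to a common orthonormal basis in expectation, with only a polylogarithmic dependence on the size of the cluster. To make a cluster of $n$ outputs nearly orthonormal in the operator norm, the operator error must be smaller by a further factor $\sqrt n$. For general operators, no scheme without communication avoids this factor.

The exact power of the logarithm in (\ref{eq:maina}), which lies between $1$ and $5/2$, remains open. So does the question of whether a process can produce its output without computing its whole window.

\begin{thebibliography}{99}
\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, {\em Matrix regularizing effects of Gaussian perturbations}, Commun. Contemp. Math., 19 (2017), 1750028.
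\bibitem{Overlaps} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, {\em Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations}, arXiv:2005.08930, 2020.
\bibitem{Shattering} J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, {\em Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time}, Found. Comput. Math., 23 (2023), 1959--2047.
\bibitem{Bhatia} R. Bhatia, {\em Matrix Analysis}, Springer, New York, 1997.
\bibitem{Brouwer} P. W. Brouwer, {\em Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads}, Phys. Rev. B, 51 (1995), 16878--16884.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, {\em Eigenstate thermalization hypothesis for Wigner matrices}, Comm. Math. Phys., 388 (2021), 1005--1048.
\bibitem{DaiHeZhou} X. Dai, L. He and A. Zhou, {\em Convergence rate and quasi-optimal complexity of adaptive finite element computations for multiple eigenvalues}, arXiv:1210.1846, 2012.
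\bibitem{DK} C. Davis and W. M. Kahan, {\em The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970), 1--46.
\bibitem{DP} I. S. Dhillon and B. N. Parlett, {\em Multiple representations to compute orthogonal eigenvectors of symmetric tridiagonal matrices}, Linear Algebra Appl., 387 (2004), 1--28.
\bibitem{Dyson} F. J. Dyson, {\em Correlations between eigenvalues of a random matrix}, Comm. Math. Phys., 19 (1970), 235--250.
\bibitem{Softmax} A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis, {\em Optimal approximation--smoothness tradeoffs for soft-max functions}, arXiv:2010.11450, 2020.
\bibitem{Gallistl} D. Gallistl, {\em An optimal adaptive FEM for eigenvalue clusters}, Numer. Math., 130 (2015), 467--496.
\bibitem{Gordon} Y. Gordon, {\em Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985), 265--289.
\bibitem{GLS} R. G. Grimes, J. G. Lewis and H. D. Simon, {\em A shifted block Lanczos algorithm for solving sparse symmetric generalized eigenproblems}, SIAM J. Matrix Anal. Appl., 15 (1994), 228--272.
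\bibitem{HMT} N. Halko, P. G. Martinsson and J. A. Tropp, {\em Finding structure with randomness}, SIAM Rev., 53 (2011), 217--288.
\bibitem{HLH} G. Herzberg and H. C. Longuet-Higgins, {\em Intersection of potential energy surfaces in polyatomic molecules}, Discuss. Faraday Soc., 35 (1963), 77--82.
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell, {\em Reproducibility in learning}, Proc. 54th ACM Symposium on Theory of Computing, 2022.
\bibitem{LiangXu} Q. Liang and X. Xu, {\em A two-level additive Schwarz method for computing interior multiple and clustered eigenvalues of symmetric elliptic operators}, arXiv:2604.13889, 2026.
\bibitem{LinXie} Q. Lin and H. Xie, {\em A multi-level correction scheme for eigenvalue problems}, Math. Comp., 84 (2015), 71--88.
\bibitem{Lowdin} P.-O. L\"owdin, {\em On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals}, J. Chem. Phys., 18 (1950), 365--375.
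\bibitem{Mehta} M. L. Mehta, {\em Random Matrices}, 3rd ed., Elsevier, Amsterdam, 2004.
\bibitem{MS} J. W. Milnor and J. D. Stasheff, {\em Characteristic Classes}, Princeton University Press, 1974.
\bibitem{QRSI} S. Scali, B. Coyle, G. Buonaiuto and M. Krompiec, {\em Quantum randomized subspace iteration}, arXiv:2604.09483, 2026.
\bibitem{Szarek} S. J. Szarek, {\em Condition numbers of random matrices}, J. Complexity, 7 (1991), 131--149.
\bibitem{XXZ} F. Xu, H. Xie and N. Zhang, {\em A parallel augmented subspace method for eigenvalue problems}, arXiv:1908.10251, 2019.
\end{thebibliography}
\end{document}
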